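\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\PRF}{\mathsf{PRF}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title{Asynchronous Threshold Decryption for Multiparty Homomorphic Encryption with Share Size Independent of the Number of Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Threshold homomorphic encryption lets any $k$ out of $N$ clients decrypt. The aggregation protocol of Hosseini, Chen and Khisti achieves this with a superpolynomial ciphertext modulus, provided that the $k$ clients are named beforehand and all of them answer. Known ways of removing this proviso from lattice schemes lengthen the decryption shares as $N$ grows, use exponentially many keys, or consume preprocessed material at every decryption. We give a protocol in which any $k$ answers suffice and each answer has $\ell+\lambda+4$ bits, where $\ell$ is the plaintext length and $\lambda$ is the security parameter. This holds for every threshold and every pattern of dropouts. One setup of polynomial size serves any polynomial number of consecutive decryptions. We prove simulation security against a static semi-honest coalition of the central node and $k-1$ clients, assuming learning with errors with a subexponential modulus. The protocol applies to any decryption circuit, and in this generality $\ell$ bits are necessary for protocols that are deterministic after setup. In federated learning it removes the smudging condition from the BFV parameters, so that gradients are encrypted with a polynomial modulus.
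\end{abstract}

\section{Introduction}

In federated learning (FL), a central node trains a model from gradients that clients compute on their own data \cite{mcmahan}. Secure aggregation reveals only the sum of these gradients \cite{bonawitz}. Training lasts for many rounds, and a client may disconnect at any point of any round.

Multiparty homomorphic encryption (MPHE) \cite{asharov} handles this task with a single key generation. Clients encrypt under a common public key, the central node adds the ciphertexts, and the sum is decrypted jointly. In the robust secure aggregation (RSA) protocol of Hosseini, Chen and Khisti \cite{hck}, the secret key of the BFV scheme is Shamir-shared with threshold $k$. Their main result is that RSA is correct, and secure against $k-1$ static semi-honest parties, when
\begin{equation}\label{eq:old}
\begin{gathered}
BN(2nN+1)+kB_{smg}<\frac{q}{2p},\\
\frac{BN(2nN+1)}{kB_{smg}}\ \text{ is negligible}.
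\end{gathered}
\end{equation}
Here $n$ is the ring degree, $p$ and $q$ are the plaintext and ciphertext moduli, and $B$ and $B_{smg}$ bound the encryption noise and the smudging noise.

This result leaves three costs. First, decryption is \emph{synchronized}: the $k$ decrypting clients are fixed before they answer, and the attempt fails if one of them disconnects. Secondly, \eqref{eq:old} forces $q$ to be superpolynomial. Finally, a decryption share is $\log q/\log p$ times as long as the plaintext. We remove all three. In our protocol, called pipelined threshold decryption (PTD), a client answers without knowing who else will answer, and the central node uses the first $k$ answers. Every answer has $\ell+\lambda+4$ bits for an $\ell$-bit plaintext, whatever $N$ and $k$ are. The bound holds in every round, even when dropouts are chosen adaptively. For aggregation, \eqref{eq:old} is replaced by the single condition
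\begin{equation}\label{eq:new}
N\bigl(B(2nk+1)+1\bigr)\le\frac{q}{2p}.
\end{equation}

The obstacle is that Lagrange coefficients magnify the noise which clients add independently. It disappears if the clients hold an \emph{exact} Shamir sharing of one smudging term, but each round needs a new sharing. We obtain many such sharings from one ciphertext with a very long plaintext. Each client rounds its partial decryption of that ciphertext. The rounded values differ from an exact sharing by carries, and the carries of \emph{all} clients can be computed from hints sent by \emph{any} $k$ of them. A hint has $O(N\log N+\lambda)$ bits regardless of the plaintext length. The Chinese remainder theorem splits the long sharing into enough short ones to last until the next hints have arrived, at one bit per answer.

The gain is in communication and availability, and it has a price. We assume learning with errors (LWE) with a subexponential modulus, which RSA does not need. The setup and the local computation are polynomial but heavy, and we report no implementation. Requests are numbered and the central node keeps state between them, so we do not settle the corresponding question for the stateless threshold schemes of \cite{boneh}.

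Among related works, Mouchet et al.\ \cite{mouchet} gave an earlier synchronized scheme, and Colin de Verdi\`ere et al.\ \cite{colin} formalized that setting. Boneh et al.\ \cite{boneh} decrypt asynchronously, using either $O(N\log N)$ additional modulus bits or polynomially many key shares per client. Later works reduce these costs \cite{cheon,kimlee,kimkim}; see also \cite{tulva} for a practical scheme and \cite{agy} for an approach to sublinear parameters through scaled secret sharing. Chang and Li \cite{chang} obtain communication $O(N+\ell)$ with two rounds of answers. Arzaki et al.\ \cite{sec} give each client one short share, with a gap between the privacy and reconstruction thresholds. The cost of smudging is reduced in \cite{ms,okada}, and Afshar and Goyal \cite{ag} obtain shares of exactly the plaintext length for multi-key decryption by all key holders. Closest to our approach are schemes that share the smudging term itself. Bendlin and Damg{\aa}rd \cite{bd} do this with $\binom{N}{k-1}$ pseudorandom function keys. Dahl et al.\ \cite{dahl} and Brakerski et al.\ \cite{async} support large $N$ through preprocessing, which the decryptions use up. To our knowledge, no earlier lattice scheme combines asynchronous answers of length independent of $N$, every threshold, and a polynomial setup that serves unboundedly many decryptions.

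We borrow several tools. Evaluating a secret-key algorithm under threshold homomorphic encryption is the universal thresholdizer of \cite{boneh}. Clearing denominators by $N!$ appears in \cite{shoup,boneh}, local rounding of shares in \cite{blmr,spooky}, and a public shift before rounding in \cite{bdgm}. Smudging noise is derived from an encrypted pseudorandom function key in \cite{ww}. Our contribution is the conversion to exact Shamir sharings by short hints, together with the pipeline that sustains it.

Section~\ref{sec:background} collects the tools and Section~\ref{sec:model} defines the problem. Section~\ref{sec:protocol} describes PTD, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:fl} applies it to FL, and Section~\ref{sec:new} treats clients who join late.

\section{Background}\label{sec:background}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and take $a\bmod b$ in $[0,b)$. Logarithms are binary, $\norm{\cdot}$ is the infinity norm, and rounding acts on each entry. The arrow $\gets$ denotes sampling, uniformly in the case of a set. We repeatedly use that
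\begin{equation}\label{eq:floor}
|\epsilon|<\dist(a,b\Z)\ \Longrightarrow\
\Bigl\lfloor\frac{a-\epsilon}{b}\Bigr\rfloor=\Bigl\lfloor\frac ab\Bigr\rfloor .
\end{equation}
The number of clients, the number of rounds and all circuit sizes, including those of adversaries, are polynomial in $\lambda$. All statements are for sufficiently large $\lambda$. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[h]
\centering
\begin{tabular}{c|l}
Symbol & Description\\ \hline
$N,\ k,\ T$ & clients, threshold, rounds\\
$\ell$ & output length in bits\\
$n,\ p,\ q,\ B$ & BFV parameters\\
$\nu,\ Q$ & LWE dimension and modulus\\
$H,\ E$ & bits per hint, rounds per epoch\\
$x_t,\ v_t,\ r_t$ & request, output and mask of round $t$\\
$h_i,\ w_i,\ o_i$ & hint, mask share and offset of client $i$\\
$z_i$ & decryption share of client $i$
\end{tabular}
\caption{Main symbols}\label{tab:notation}
\end{table}

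\subsection{Shamir's Secret Sharing}
In Shamir's scheme \cite{shamir}, client $i$ holds the value at $i$ of a random polynomial of degree less than $k$ with a prescribed constant term. We need interpolation with integer coefficients. Put $\Gamma=N!$ and $\Lambda=N!\,N^N$.

\begin{lemma}\label{lem:lagrange}
Let $I,\mathcal C\subseteq[N]$ with $|I|=k$ and $|\mathcal C|<k$. For $i\in I$ define
\[
L_i(X)=\Gamma\prod_{l\in I\setminus\{i\}}\frac{X-l}{i-l},\qquad
\kappa(X)=\Gamma\prod_{l\in\mathcal C}\frac{l-X}{l}.
\]
These polynomials have integer coefficients and degree less than $k$. For $0\le j\le N$,
\[
\sum_{i\in I}|L_i(j)|\le\Lambda,\qquad |\kappa(j)|\le\Lambda .
\]
Moreover $\kappa(0)=\Gamma$, and $\kappa$ vanishes on $\mathcal C$. Every $y\in\Z_Q[X]$ of degree less than $k$ satisfies $\Gamma y(X)=\sum_{i\in I}L_i(X)y(i)$.
\end{lemma}
\begin{proof}
The denominator of $L_i$ divides $(i-1)!\,(N-i)!$, which divides $N!$. The denominator of $\kappa$ also divides $N!$. At $X=j$, each factor of a numerator has absolute value at most $N$, and $kN^{k-1}\le N^N$. For the last claim, lift $y$ to $\Z[X]$, interpolate over the rationals and reduce modulo $Q$.
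\end{proof}

\subsection{BFV Encryption Scheme}\label{sec:bfv}
Let $R_q=\Z_q[X]/(X^n+1)$, with $n$ a power of two. Let $R_3$ be the set of elements with coefficients in $\{-1,0,1\}$, and let $\chi$ be a noise distribution bounded by $B$. We use the BFV scheme \cite{fv} with a key generated by $k$ clients.

Given $p_1\gets R_q$, client $j\in[k]$ samples $\sigma_j\gets R_3$ and $e_j\gets\chi$, and publishes $p_{0,j}=-(p_1\sigma_j+e_j)$. The public key is $(p_0,p_1)$ with $p_0=\sum_jp_{0,j}$. The secret key is $\sigma=\sum_j\sigma_j$. A plaintext $g\in R_p$ is encrypted as
\[
(c_0,c_1)=\bigl(\lfloor qg/p\rceil+\zeta p_0+e',\ \zeta p_1+e''\bigr),
\]
where $\zeta\gets R_3$ and $e',e''\gets\chi$. Decryption returns $\lfloor\frac pq(c_0+\sigma c_1)\rceil\bmod p$.

\begin{proposition}\label{prop:bfv}
Under \eqref{eq:new}, a sum of at most $N$ fresh ciphertexts always decrypts to the sum of their plaintexts.
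\end{proposition}
\begin{proof}
For one ciphertext, $c_0+\sigma c_1$ differs from $qg/p$ modulo $q$ by a rounding error plus $e'+\sigma e''-\zeta\sum_je_j$. The difference has norm at most $\frac12+B+2nkB$. By \eqref{eq:new}, a sum of at most $N$ such differences has norm less than $q/(2p)$.
\end{proof}

By the \emph{RLWE assumption} we mean the one underlying this scheme: $(a_1,a_2,a_1\zeta+e',a_2\zeta+e'')$ is computationally indistinguishable from uniform, for $a_1,a_2\gets R_q$ and $\zeta,e',e''$ as above. It is used only in Section~\ref{sec:fl}.

\subsection{GSW Encryption Scheme}
Let $\psi$ be the discrete Gaussian on $\Z$ of parameter $2\sqrt\nu$, truncated to $[-\nu,\nu]$.

\begin{definition}[LWE with subexponential modulus]\label{def:lwe}
The assumption states that there is a constant $\gamma\in(0,1)$ with the following property. For all moduli $Q\le2^{\nu^\gamma}$ and all $m$ polynomial in $\nu$, polynomial-size circuits have negligible advantage in distinguishing $(\mathbf A,\mathbf A^{\top}\bar\bs+\mathbf e)$ from uniform, where $\mathbf A\gets\Z_Q^{\nu\times m}$, $\bar\bs\gets\psi^\nu$ and $\mathbf e\gets\psi^m$.
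\end{definition}

See \cite{regev,acps,prs} for reductions from worst-case lattice problems, including short secrets and arbitrary moduli. The assumption gives one-way functions, and hence a pseudorandom function $\PRF$ with $\lambda$-bit keys, inputs and outputs \cite{hill,ggm}.

We recall the scheme of Gentry, Sahai and Waters \cite{gsw}. Set $m=(\nu+1)\lceil\log Q\rceil+2\lambda$. Let $\mathbf G$ be the matrix $\mathbf I_{\nu+1}\otimes(1,2,\dots,2^{\lceil\log Q\rceil-1})$, padded with zero columns to width $m$. Binary decomposition is written $\mathbf G^{-1}$, so that $\mathbf G\mathbf G^{-1}(\mathbf C)=\mathbf C$. Under a public key $\mathbf B\in\Z_Q^{(\nu+1)\times m}$, a bit $b$ is encrypted as $\mathbf B\mathbf R+b\mathbf G$ with $\mathbf R\gets\{0,1\}^{m\times m}$. A public bit $b$ is represented by $b\mathbf G$.

\begin{lemma}[\cite{gsw}]\label{lem:gsw}
(a) There is a deterministic polynomial-time algorithm $\Eval$ with the following property. It takes a NAND circuit of depth at most $D$, encryptions of its input bits, and an integer weight $a_l$ for each of its $J$ outputs. It returns $\bc\in\Z_Q^{\nu+1}$. Suppose that $\bs\in\Z^{\nu+1}$ has last entry $1$ and that $\bs^\top\mathbf B\equiv\mathbf e^\top$ with $\norm{\mathbf e}\le B_0$. If $b_1,\dots,b_J$ are the output bits, then
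\[
\ip{\bs}{\bc}\equiv\sum_la_lb_l+\eta\pmod Q
\]
for an integer $\eta$ with $|\eta|\le Jm^2(m+1)^DB_0$.

(b) A uniform $\mathbf B$, together with encryptions of any $J$ bits, is within statistical distance $Jm2^{-\lambda}$ of uniform.
\end{lemma}
\begin{proof}
The noise of an encryption $\mathbf C$ of $b$ is $\bs^\top(\mathbf C-b\mathbf G)$. Initially its norm is at most $mB_0$. Evaluate a NAND gate as $\mathbf G-\mathbf C_1\mathbf G^{-1}(\mathbf C_2)$, which multiplies the noise bound by at most $m+1$. From the output ciphertexts form $\bc=\sum_l\mathbf C_l\mathbf G^{-1}(a_l\mathbf u)$, where $\mathbf u$ is the last unit vector. This proves (a).

The maps $\mathbf r\mapsto\mathbf B\mathbf r$ form a universal hash family on $\{0,1\}^m$ for every $Q$, since the difference of two distinct binary vectors has an entry $\pm1$. Part (b) follows by applying the leftover hash lemma \cite{hill} to each column.
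\end{proof}

\section{System Model}\label{sec:model}
There is a central node and there are $N$ clients, and $1\le k\le N$. Clients $1,\dots,k$ are called \emph{dealers}, and dealer $j$ holds a secret string $\sigma_j$. A public circuit $F$ has $\ell$ output bits. In round $t=1,2,\dots$ the central node has a request $x_t$ and must learn
\[
v_t=F(\sigma_1,\dots,\sigma_k,x_t),
\]
which we read as an integer in $[0,2^\ell)$. In the main application, $x_t$ is a ciphertext and $F$ decrypts it with the key $\sum_j\sigma_j$.

\paragraph{Threat Model and Assumptions}
As in \cite{hck}, the clients are present during a setup phase, in which they have private channels. The setup does not receive the number of rounds $T$. Uniform values chosen by the central node are treated as public coins.

In round $t$, the central node sends one message to each client and waits for $k$ answers. These come from a set $\mathcal D_t$, and later answers are discarded. No client is told $\mathcal D_t$, and the sets of different rounds are unrestricted.

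Before the setup, the adversary corrupts the central node and a set $\mathcal C$ of at most $k-1$ clients. Corrupted parties follow the protocol. The adversary sees their internal states and every message except those on private channels between honest clients. It chooses the secrets $\sigma_j$ at the start and the requests $x_t$ adaptively. It may inspect the answers of all $N$ clients before it chooses $\mathcal D_t$.

\paragraph{Privacy Goals}
A protocol \emph{securely realizes} $F$ if two conditions hold for every such adversary. First, all outputs equal $v_t$, except with negligible probability. Secondly, the adversary cannot distinguish the protocol from an interaction with an efficient simulator. The simulator receives $\mathcal C$ and the secrets of the corrupted dealers. Afterwards it receives only $x_t$, $v_t$ and $\mathcal D_t$, as they are determined.

\paragraph{Baseline}
In RSA, a client multiplies its partial decryption by its Lagrange coefficient and then adds smudging noise. The coefficient depends on $\mathcal D_t$, so RSA does not operate in this model. If the central node applies the coefficients instead, it multiplies the noise by the integers $L_i(0)$. Leaving room for them costs $O(N\log N)$ bits in every share \cite{boneh}. PTD pays this cost once for a long block of rounds.

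\section{Pipelined Threshold Decryption (PTD)}\label{sec:protocol}
PTD has a setup phase, which runs once, and a decryption phase. Rounds are grouped into \emph{epochs} of length $E$. We write $t=\tau E+u$, where $\tau\ge0$ is the epoch and $u\in[E]$.

Let $D$ bound the NAND depth of $F$ and of the map $(K_1,\dots,K_k,t)\mapsto\PRF_{K_1\oplus\dots\oplus K_k}(t)$. Define, in this order,
\begin{align*}
\beta&=2^{\lambda(D+1)}, & W&=2^{\lambda+2},\\
\Delta_0&=2^\lambda\Lambda\beta+1, & \Delta_1&=2^\lambda\Lambda+1,\\
H&=\lceil\log\Delta_1\rceil, & E&=NH.
\end{align*}
Fix distinct primes $\pi_1,\dots,\pi_E$ between $2^{\ell+\lambda+2}$ and $2^{\ell+\lambda+3}$. They can be found in expected polynomial time. Put
\begin{gather*}
\Delta=\Delta_0\Delta_1,\qquad P=\pi_1\cdots\pi_E,\\
Q=\Delta P,\qquad \nu=\lceil(\log Q)^{1/\gamma}\rceil .
\end{gather*}
The quantities $\log Q$, $\nu$ and $m$ are polynomial in $\lambda$, and $\nu\ge\lambda$. Thus Definition~\ref{def:lwe} applies. Also $Q$ is coprime to $\Gamma$, because $\Delta_0\equiv\Delta_1\equiv1\pmod\Gamma$ and $\pi_u>N$.

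\subsection{Setup Phase}
\begin{algorithm}[h]
\caption{Shared GSW key}\label{alg:key}
\begin{algorithmic}
\STATE \textbf{Central node:} publish $\mathbf A\gets\Z_Q^{\nu\times m}$
\STATE \textbf{Dealer $j\in[k]$:}
\STATE \quad $\bar\bs_j\gets\psi^\nu$, $\mathbf e_j\gets\psi^m$
\STATE \quad publish $\mathbf b_j=\mathbf A^\top\bar\bs_j+\mathbf e_j$
\STATE \quad $\bs_j=(-\bar\bs_j,1)$ if $j=1$, otherwise $\bs_j=(-\bar\bs_j,0)$
\STATE \quad $\mathbf t_{j,l}\gets\Z_Q^{\nu+1}$ for $1\le l<k$
\STATE \quad $\bff_j(X)=\Gamma\bs_j+\sum_{l=1}^{k-1}\mathbf t_{j,l}X^l$
\STATE \quad send $\bff_j(i)$ privately to each client $i$
\STATE \textbf{Client $i\in[N]$:} store $\bff(i)=\sum_j\bff_j(i)$
\STATE \textbf{Public key:} $\mathbf B$ is $\mathbf A$ with the extra row $\sum_j\mathbf b_j^\top$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:key} produces a key $\bs=\sum_j\bs_j$ with last entry $1$ and $\norm{\bs}_1\le k\nu^2+1$. The polynomial $\bff=\sum_j\bff_j$ satisfies $\bff(0)=\Gamma\bs$. Since $\bs^\top\mathbf B\equiv\sum_j\mathbf e_j^\top$, Lemma~\ref{lem:gsw}(a) holds with $B_0=k\nu$. For polynomial $J$, both $Jm^2k\nu$ and $m+1$ are at most $2^\lambda$. Hence every call to $\Eval$ below has error $|\eta|\le\beta$.

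The setup has four steps.
\begin{enumerate}
\item Run Algorithm~\ref{alg:key} twice, independently. Call the results $(\mathbf B,\bs,\bff)$ and $(\mathbf B',\bs',\bff')$.
\item Dealer $j$ samples $K_j\gets\{0,1\}^\lambda$. It publishes bitwise encryptions of $K_j$ under $\mathbf B$ and of $\sigma_j$ under $\mathbf B'$.
\item The central node publishes $\rho\gets\{0,\dots,\Delta-1\}$.
\item The dealers send their hints for epoch $0$, defined in \eqref{eq:hint} below.
\end{enumerate}

\subsection{Decryption Phase}

\subsubsection{Mask shares and hints}
Let $K=K_1\oplus\dots\oplus K_k$. The \emph{mask} of round $t$ is $r_t=\PRF_K(t)$, read as an integer in $[0,2^\lambda)$. Let $\theta_u\in[0,P)$ be $1$ modulo $\pi_u$ and $0$ modulo the other primes.

For epoch $\tau$, apply $\Eval$ to the encrypted $K_j$ and the circuit that computes the $E$ masks of the epoch in parallel. Give bit $l\in\{0,\dots,\lambda-1\}$ of $r_{\tau E+u}$ the weight $\Delta\theta_u2^l$. Everyone obtains the same vector $\bc_\tau$, and
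\begin{equation}\label{eq:epoch}
\begin{gathered}
\ip{\bs}{\bc_\tau}\equiv\Delta M+\eta\pmod Q,\qquad|\eta|\le\beta,\\
M\equiv r_{\tau E+u}\pmod{\pi_u}\quad\text{for all }u\in[E],
\end{gathered}
\end{equation}
where $M=\sum_u\theta_ur_{\tau E+u}$. Define
\begin{align*}
\lo(y)&=\lfloor(y+\rho)/\Delta_0\rfloor\bmod\Delta_1,\\
\hi(y)&=\lfloor(\Gamma y+\rho)/\Delta\rfloor\bmod P.
\end{align*}
For every integer $a$,
\begin{equation}\label{eq:shift}
\begin{aligned}
\lo(y+\Delta a)&=\lo(y),\\
\hi(y+\Delta a)&\equiv\hi(y)+\Gamma a\pmod P.
\end{aligned}
\end{equation}
In particular both maps are well defined on $\Z_Q$. Client $i$ computes its \emph{hint} $h_i$ and its \emph{mask share} $w_i$ by
\begin{equation}\label{eq:hint}
y_i=\ip{\bff(i)}{\bc_\tau},\quad h_i=\lo(y_i),\quad w_i=\hi(y_i).
\end{equation}
A hint has $H$ bits. We omit $\tau$ from these symbols, and in the analysis we use the same formulas for $i=0$.

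From the hints of any set $I$ of $k$ clients, the central node computes an \emph{offset} $o_j$ for every $j\in\{0,\dots,N\}$:
\begin{equation}\label{eq:offset}
O_j=\rho+\sum_{i\in I}L_i(j)(\Delta_0h_i-\rho),\qquad
o_j=\lfloor O_j/\Delta\rfloor .
\end{equation}
This computation is over the integers.

\subsubsection{Decryption shares}
In round $t=\tau E+u$, apply $\Eval$ to the encrypted $\sigma_j$ and the circuit $F(\cdot,x_t)$. Give output bit $l\in\{0,\dots,\ell-1\}$ the weight $(Q/\pi_u)W2^l$. Represent the result $\bc'_t$ with entries in $[0,Q)$, and set $\hat\bc_t=\lfloor\pi_u\bc'_t/Q\rfloor$. The decryption share of client $i$ is
\begin{equation}\label{eq:share}
z_i=\bigl(\Gamma\ip{\bff'(i)}{\hat\bc_t}+w_i\bigr)\bmod\pi_u .
\end{equation}
It is well defined because $\pi_u$ divides both $Q$ and $P$.

\subsubsection{Reconstruction}
Algorithm~\ref{alg:round} describes a full round. Interpolation and division by $\Gamma$ are possible modulo $\pi_u$, since $\pi_u$ is a prime larger than $N$.

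\begin{algorithm}[h]
\caption{Round $t=\tau E+u$}\label{alg:round}
\begin{algorithmic}
\STATE \textbf{Central node:} send $(t,x_t,\iota_i)$ to each client $i$, where $\iota_i$ is the position of the first missing bit of its hint for epoch $\tau+1$ (take $\iota_i=1$ if none is missing)
\STATE \textbf{Client $i$:} answer with $z_i$ and bit $\iota_i$ of that hint
\STATE \textbf{Central node}, on receiving the answers of $\mathcal D_t$:
\STATE \quad store the $k$ hint bits
\STATE \quad find $Z\in\Z_{\pi_u}[X]$ of degree less than $k$ with
\STATE \qquad $Z(i)=z_i-o_i$ for all $i\in\mathcal D_t$
\STATE \quad $\omega=\Gamma^{-2}(Z(0)+o_0)\bmod\pi_u$
\STATE \quad output $\lfloor((\omega+W/2)\bmod\pi_u)/W\rfloor$
\STATE \quad if $u=E$, compute the offsets of epoch $\tau+1$
\STATE \qquad from $k$ complete hints, by \eqref{eq:offset}
\end{algorithmic}
\end{algorithm}

\begin{remark}
After the setup a client is deterministic and never updates its state. It can answer after an absence of any length. It need not have supplied a hint for the current epoch, because \eqref{eq:offset} gives the offsets of all clients.
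\end{remark}

\section{Analysis}\label{sec:analysis}
We first show that the offsets turn the mask shares into an exact sharing and that the hints arrive in time. We then construct the simulator and count the communication.

\subsection{Correctness Analysis}
Call an epoch \emph{good} if, for every $j\in\{0,\dots,N\}$,
\begin{align}
\dist(y_j+\rho,\ \Delta_0\Z)&>\Lambda\beta,\label{eq:good1}\\
\dist(\Gamma y_j+\rho,\ \Delta\Z)&>\Lambda\Delta_0.\label{eq:good2}
\end{align}
This event is determined by the setup. It does not depend on the requests or on who answers.

\begin{lemma}\label{lem:good}
Each epoch is good with probability at least $1-6(N+1)2^{-\lambda}$.
\end{lemma}
\begin{proof}
The values $y_j$ are independent of $\rho$, which is uniform modulo $\Delta$ and therefore also modulo $\Delta_0$. For each $j$, the two conditions fail with probabilities at most $(2\Lambda\beta+1)/\Delta_0$ and $(2\Lambda\Delta_0+1)/\Delta$. Each of these is at most $3\cdot2^{-\lambda}$.
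\end{proof}

\begin{lemma}[Exact sharing]\label{lem:exact}
In a good epoch, for every choice of $I$ in \eqref{eq:offset}, there is $\mu\in\Z[X]$ of degree less than $k$ such that
\[
w_j-o_j\equiv\mu(j)\pmod P\qquad(0\le j\le N).
\]
Furthermore $w_0\equiv\Gamma^2M\pmod P$.
\end{lemma}
\begin{proof}
Represent the $y_j$ by integers. For $i\in I$, the definition of $h_i$ gives integers $\mu_i$ and $0\le\epsilon_i<\Delta_0$ with
\[
y_i+\rho=\Delta\mu_i+\Delta_0h_i+\epsilon_i .
\]
Let $\mu=\sum_{i\in I}\mu_iL_i$ and $\epsilon=\sum_{i\in I}\epsilon_iL_i$. The $y_j$ are the values of the polynomial $\ip{\bff(X)}{\bc_\tau}$, whose degree is less than $k$. By Lemma~\ref{lem:lagrange},
\[
\Gamma y_j+\rho\equiv\Delta\mu(j)+O_j+\epsilon(j)\pmod Q,
\]
and $|\epsilon(j)|\le\Lambda\Delta_0$. By \eqref{eq:good2} and \eqref{eq:floor}, removing $\epsilon(j)$ does not change the quotient by $\Delta$. As $Q=\Delta P$, we get $w_j\equiv\mu(j)+o_j\pmod P$.

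For $j=0$, the identity $\bff(0)=\Gamma\bs$ and \eqref{eq:epoch} give
\[
\Gamma y_0+\rho\equiv\Delta\Gamma^2M+\rho+\Gamma^2\eta\pmod Q .
\]
The last term can be removed in the same way, since $|\Gamma^2\eta|\le\Lambda^2\beta\le\Lambda\Delta_0$. Finally $\lfloor\rho/\Delta\rfloor=0$.
\end{proof}

\begin{lemma}[Delivery of hints]\label{lem:pipeline}
For all sets $\mathcal D_t$ of size $k$, at the end of epoch $\tau$ the central node holds at least $k$ complete hints for epoch $\tau+1$.
\end{lemma}
\begin{proof}
A client's hint is complete once $H$ of its answers have been accepted in epoch $\tau$. Suppose that at most $k-1$ hints are complete at the end. Then each of the $E$ sets $\mathcal D_t$ contains a client whose hint remains incomplete. Such clients supply at most $N(H-1)<E$ accepted answers in total, a contradiction.
\end{proof}

\begin{lemma}\label{lem:switch}
For every request $x_t$ there is an integer $\xi_t$ with $|\xi_t|\le k\nu^2+2$ and
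\[
\ip{\bs'}{\hat\bc_t}\equiv Wv_t+\xi_t\pmod{\pi_u}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gsw}(a), $\ip{\bs'}{\bc'_t}=(Q/\pi_u)Wv_t+\eta'+Qa$ for integers $a$ and $|\eta'|\le\beta$. Write $\hat\bc_t=\pi_u\bc'_t/Q-\boldsymbol\delta$, where $\norm{\boldsymbol\delta}<1$. Then
\[
\ip{\bs'}{\hat\bc_t}=Wv_t+\pi_ua+\xi_t,\qquad
\xi_t=\frac{\pi_u\eta'}{Q}-\ip{\bs'}{\boldsymbol\delta}.
\]
The first equation shows that $\xi_t$ is an integer. The bound follows from $Q/\pi_u\ge\beta$ and $\norm{\bs'}_1\le k\nu^2+1$.
\end{proof}

We write $\omega_t=Wv_t+\xi_t+r_t$ from now on.

\begin{theorem}[Correctness]\label{thm:correct}
With probability at least $1-6(N+1)T2^{-\lambda}$ over the setup, PTD outputs $v_1,\dots,v_T$ for all requests $x_1,\dots,x_T$ and all sets $\mathcal D_1,\dots,\mathcal D_T$ of size $k$ simultaneously.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:good}, all epochs containing these rounds are good with the stated probability. Offsets are available in epoch $0$ from the setup, and in later epochs by Lemma~\ref{lem:pipeline}.

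Consider round $t=\tau E+u$ and work modulo $\pi_u$. By \eqref{eq:share} and Lemma~\ref{lem:exact}, the polynomial $\Gamma\ip{\bff'(X)}{\hat\bc_t}+\mu(X)$ takes the value $z_i-o_i$ at every $i\in[N]$. Its degree is less than $k$, so it equals $Z$ for every $\mathcal D_t$. Therefore
\[
Z(0)+o_0\equiv\Gamma^2\ip{\bs'}{\hat\bc_t}+w_0\equiv\Gamma^2\omega_t ,
\]
by Lemmas~\ref{lem:exact} and~\ref{lem:switch} and by \eqref{eq:epoch}. Thus $\omega\equiv\omega_t$.

Since $|\xi_t|<2^\lambda$ and $0\le r_t<2^\lambda$, we have
\[
Wv_t<\omega_t+W/2<W(v_t+1)\le2^\ell W<\pi_u .
\]
The output is therefore $v_t$.
\end{proof}

\subsection{Security Analysis}
There are $k$ dealers and $|\mathcal C|<k$, so we may fix an honest dealer $j^*$. Let $\kappa$ be the polynomial that Lemma~\ref{lem:lagrange} associates with $\mathcal C$.

\subsubsection{Setup Phase}
Write $\bff_{j^*}=\bff_0+\kappa\bs_{j^*}$. Since $\kappa(0)=\Gamma$ and the nonconstant coefficients of $\bff_{j^*}$ are uniform, $\bff_0$ is uniform among polynomials of degree less than $k$ with constant term zero. It is independent of $(\bs_{j^*},\mathbf e_{j^*})$. A corrupted client $i$ receives $\bff_{j^*}(i)=\bff_0(i)$ from this dealer. Define
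\begin{equation}\label{eq:tilde}
\tilde\bff=\bff_0+\sum_{j\in[k]\setminus\{j^*\}}(\bff_j-\kappa\bs_j),
\end{equation}
so that $\bff=\tilde\bff+\kappa\bs$. Thus $\tilde\bff$ and all shares of corrupted clients can be generated without $\bs_{j^*}$. Define $\bff'_0$ and $\tilde\bff'$ in the same way for the second key.

\subsubsection{Decryption}
The next lemma expresses every answer through $\tilde\bff$, $\tilde\bff'$, public data and the single integer $\omega_t$. In particular, the hints can be computed without knowing the masks.

\begin{lemma}\label{lem:view}
Let epoch $\tau$ be good and put $\tilde y_i=\ip{\tilde\bff(i)}{\bc_\tau}$. For all $i\in[N]$ and all rounds $t=\tau E+u$,
\begin{align}
h_i&=\lo(\tilde y_i),\label{eq:simh}\\
z_i&=\bigl(\Gamma\ip{\tilde\bff'(i)}{\hat\bc_t}+\hi(\tilde y_i)
+\Gamma\kappa(i)\omega_t\bigr)\bmod\pi_u.\label{eq:simz}
\end{align}
\end{lemma}
\begin{proof}
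From $\bff=\tilde\bff+\kappa\bs$ and \eqref{eq:epoch},
\[
y_i\equiv\tilde y_i+\Delta\kappa(i)M+\kappa(i)\eta\pmod Q .
\]
We have $|\kappa(i)\eta|\le\Lambda\beta$ and $|\Gamma\kappa(i)\eta|\le\Lambda\Delta_0$. By \eqref{eq:good1}, \eqref{eq:good2} and \eqref{eq:floor}, removing $\kappa(i)\eta$ changes neither $\lo(y_i)$ nor $\hi(y_i)$. Now \eqref{eq:shift} gives \eqref{eq:simh} and
\[
w_i\equiv\hi(\tilde y_i)+\Gamma\kappa(i)M\pmod P.
\]
Substitute this and $\bff'=\tilde\bff'+\kappa\bs'$ into \eqref{eq:share}. The coefficient of $\Gamma\kappa(i)$ is $\ip{\bs'}{\hat\bc_t}+M$, which is congruent to $\omega_t$ modulo $\pi_u$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Assume LWE with subexponential modulus. For all $1\le k\le N$ and every circuit $F$ with $\ell$ output bits, PTD securely realizes $F$ against a static semi-honest adversary that controls the central node and up to $k-1$ clients. This holds for any polynomial number of rounds after one setup. Every answer in the decryption phase has $\ell+\lambda+4$ bits.
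\end{theorem}
\begin{proof}
An answer consists of a residue modulo $\pi_u<2^{\ell+\lambda+3}$ and one hint bit. Correctness is Theorem~\ref{thm:correct}. For privacy, fix an adversary that runs at most $T$ rounds. Starting from the real experiment, we make the following changes in order.

\emph{Hybrid 1.} Generate the shares of corrupted clients using $\bff_0$ and $\bff'_0$. Compute all hints and decryption shares of honest clients by \eqref{eq:simh} and \eqref{eq:simz}. Here $r_t$ is computed from $K$, and $\xi_t$ is the residue of $\ip{\bs'}{\hat\bc_t}-Wv_t$ modulo $\pi_u$ of least absolute value. At most $T+1$ epochs are involved. By Lemmas~\ref{lem:good} and~\ref{lem:view}, the view changes with probability at most $6(N+1)(T+1)2^{-\lambda}$.

\emph{Hybrid 2.} Replace $\mathbf b_{j^*}$ by a uniform vector. Hybrid~1 uses $\bar\bs_{j^*}$ and $\mathbf e_{j^*}$ only to form $\mathbf b_{j^*}$. A reduction can therefore take $(\mathbf A,\mathbf b_{j^*})$ as its LWE challenge and generate everything else, including the second key.

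\emph{Hybrid 3.} Replace the encryptions of $K_{j^*}$ by uniform matrices. The key $\mathbf B$ is now uniform and independent of the other dealers' randomness, and together they determine $\mathbf b_{j^*}$. By Lemma~\ref{lem:gsw}(b), the change is statistically negligible.

\emph{Hybrid 4.} Replace the masks $r_t$ by independent uniform integers in $[0,2^\lambda)$. In Hybrid~3 the string $K_{j^*}$ is used only to form $K$. Hence $K$ is uniform, independent of the setup view, and used only through the values $\PRF_K(t)$. Security of the pseudorandom function applies.

\emph{Hybrid 5.} Use $Wv_t+r_t$ in place of $\omega_t$ in \eqref{eq:simz}. The second key is still honestly generated, so Lemma~\ref{lem:switch} still bounds $\xi_t$. The mask $r_t$ occurs only in $\omega_t$, so it can be sampled after $x_t$ and $\xi_t$ are fixed. Conditioned on everything before that point, $r_t+\xi_t$ and $r_t$ have statistical distance $|\xi_t|2^{-\lambda}$. Summing over the rounds bounds the change by $T(k\nu^2+2)2^{-\lambda}$.

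\emph{Hybrid 6.} Replace $\mathbf b'_{j^*}$ by a uniform vector. Since $\xi_t$ is no longer computed, $\bar\bs'_{j^*}$ and $\mathbf e'_{j^*}$ are used only in $\mathbf b'_{j^*}$. LWE applies as in Hybrid~2.

\emph{Hybrid 7.} Replace the encryptions of all honest dealers' secrets $\sigma_j$ by uniform matrices. Lemma~\ref{lem:gsw}(b) applies as in Hybrid~3.

Hybrid~7 runs in polynomial time. Its only inputs are $\mathcal C$, the secrets of corrupted dealers, and the values $x_t$, $v_t$ and $\mathcal D_t$. It is the required simulator.
\end{proof}

\begin{remark}
The proof needs two independent keys. The error $\xi_t$ depends on $\bs'$ and is hidden by masks whose seed is encrypted under $\mathbf B$. With a single key, hiding the seed and hiding the error would each presuppose the other. Here the error $\eta$ of the first key is removed by rounding alone, so no circular-security assumption arises.
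\end{remark}

\subsection{Complexity Analysis}
We have $H=O(N\log N+\lambda)$, $E=NH$ and $\log Q=O(E(\ell+\lambda)+\lambda D)$. The setup communication, the storage and the computation per round are polynomial in $\lambda$, $N$ and the size of $F$. They do not depend on $T$. In a round, a client receives $x_t$ and two indices, and sends $\ell+\lambda+4$ bits.

The next statement shows that the answers are within $\lambda+4$ bits of optimal among protocols that, like PTD, are deterministic after setup. It is the usual incompressibility argument; see \cite{hw}.

\begin{proposition}\label{prop:lower}
Let $F(\sigma_1,\dots,\sigma_k,x)$ be the value at $x$ of a pseudorandom function with key $\sigma_k$ and $\ell$-bit outputs. Suppose that an efficient protocol securely realizes $F$ in the model of Section~\ref{sec:model} and is deterministic after setup. If its answers have a fixed length, that length is at least $\ell$.
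\end{proposition}
\begin{proof}
Suppose that answers have at most $\ell-1$ bits. Take $\mathcal C=[k-1]$, $\mathcal D_t=[k]$, $x_t=t$ and a random $\sigma_k$. Let $S$ be the length of the coalition's setup view, and run $T=S+\lambda$ rounds. The outputs are an efficiently computable function of that view and the $T$ answers of client $k$. This function takes at most $2^{S+T(\ell-1)}$ values.

On a real view it returns $(v_1,\dots,v_T)$ with overwhelming probability, so it also does so on a simulated view. The simulator does not receive $\sigma_k$. By pseudorandomness, the same holds when the $v_t$ are uniform and independent. In that case the probability is at most $2^{S+T(\ell-1)}/2^{T\ell}=2^{-\lambda}$, a contradiction.
\end{proof}

\section{Gradient Aggregation in Federated Learning}\label{sec:fl}
We return to the task of \cite{hck}. In round $t$, each client $i$ of a set $\mathcal P_t$ holds a quantized gradient $\mathbf g_i^t\in\Z_p^d$. The central node must learn $\bar{\mathbf g}^t=\sum_{i\in\mathcal P_t}\mathbf g_i^t$. The adversary may choose $\mathcal P_t$ and all gradients at the start of the round. The simulator now receives only $\mathcal C$, the sets $\mathcal P_t$ and $\mathcal D_t$, the corrupted clients' gradients, and $\bar{\mathbf g}^t$.

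The dealers generate a BFV key as in Section~\ref{sec:bfv} and run the PTD setup with their secrets $\sigma_j$. The circuit $F$ decrypts $\lceil d/n\rceil$ ciphertexts with the key $\sum_j\sigma_j$ and outputs the first $d$ coefficients as an integer in base $p$. Thus $\ell=\lceil d\log p\rceil$. In round $t$, the clients of $\mathcal P_t$ send BFV encryptions of their gradients. The central node takes the sum of these encryptions as $x_t$ and runs Algorithm~\ref{alg:round}.

\begin{theorem}\label{thm:fl}
Assume RLWE and LWE with subexponential modulus, and let \eqref{eq:new} hold. For any polynomial number of rounds, this protocol securely computes the aggregates $\bar{\mathbf g}^t$ against a static semi-honest adversary that controls the central node and up to $k-1$ clients. Any $k$ answers suffice in each round, and each has $\lceil d\log p\rceil+\lambda+4$ bits.
\end{theorem}
\begin{proof}
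By Proposition~\ref{prop:bfv}, $v_t$ always encodes $\bar{\mathbf g}^t$. Correctness and the answer length follow from Theorem~\ref{thm:main}.

An adversary against aggregation, together with the BFV computations of all clients, forms an adversary against PTD that chooses the $\sigma_j$ and the $x_t$. By Theorem~\ref{thm:main}, we may replace PTD by its simulator and supply $v_t$ directly from $\bar{\mathbf g}^t$. After this change, $\sigma_{j^*}$ and $e_{j^*}$ are used only in $p_{0,j^*}$. By RLWE we may replace $p_{0,j^*}$ by a uniform element, which makes $(p_0,p_1)$ uniform.

The encryption randomness of an honest client is used only in its ciphertext. We may therefore replace the honest ciphertexts by uniform pairs, one at a time. Each step is an RLWE reduction with $(a_1,a_2)=(p_0,p_1)$, which adds the encoded plaintext to its challenge once that plaintext is chosen. The resulting experiment uses the honest gradients only through $\bar{\mathbf g}^t$, so it is a simulator.
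\end{proof}

When $p$ and $B$ are polynomial, \eqref{eq:new} allows a polynomial $q$. The large modulus $Q$ occurs only in the setup and in local computation. Table~\ref{tab:compare} compares the two protocols. The linear compression of \cite{hck} acts before encryption, so it can be used unchanged to reduce $d$.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
 & RSA \cite{hck} & Theorem~\ref{thm:fl}\\ \hline
Decrypting set & named beforehand & first $k$ to answer\\
BFV modulus & superpolynomial & $O(pBnkN)$\\
Bits per answer & $n\lceil d/n\rceil\lceil\log q\rceil$ & $\lceil d\log p\rceil+\lambda+4$\\
Local work & ring arithmetic & GSW evaluation\\
Assumption & RLWE & RLWE, Def.~\ref{def:lwe}
\end{tabular}
\caption{Comparison of the two aggregation protocols}\label{tab:compare}
\end{table}

\section{Addition of New Users}\label{sec:new}
Let $N$ be an upper bound on the number of clients who will ever join, and run the setup among those present, including the dealers. A newcomer with index $j$ needs the public setup data and the shares $\bff(j)$ and $\bff'(j)$. Any set $I$ of $k$ clients that remains online during enrollment can supply them. We describe the procedure for $\bff$; it is repeated independently for $\bff'$. Blinding the helpers' contributions is standard in share recovery \cite{herzberg}.

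Each $i\in I$ privately sends a uniform $\mathbf r_{i,l}\in\Z_Q^{\nu+1}$ to every other $l\in I$. It then privately sends the newcomer
\[
\Gamma^{-1}L_i(j)\,\bff(i)+\sum_{l\in I\setminus\{i\}}(\mathbf r_{i,l}-\mathbf r_{l,i}).
\]
By Lemma~\ref{lem:lagrange}, these vectors add up to $\bff(j)$. The newcomer can answer at once, since the central node already knows $o_j$.

\begin{proposition}
Theorems~\ref{thm:main} and~\ref{thm:fl} remain valid with enrollments, provided that $\mathcal C$ is fixed before the setup and includes the corrupted newcomers.
\end{proposition}
\begin{proof}
It suffices to simulate each enrollment from the view in which all $N$ clients received shares during the setup. If $j\notin\mathcal C$, the only new values that the adversary receives are uniform vectors $\mathbf r_{i,l}$.

If $j\in\mathcal C$, it also receives the messages of the honest helpers. Fix all $\mathbf r_{i,l}$ that involve a corrupted helper. The remaining ones contribute a uniform tuple with sum zero to these messages. The messages are therefore uniform subject to their sum. That sum is $\bff(j)$ minus the messages of the corrupted helpers, and it is computable from the given view.
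\end{proof}

\begin{remark}
The blinding cannot be omitted. In the enrollment procedure of \cite{hck}, each helper sends a known nonzero multiple of its own share, so the newcomer can recover $k$ shares and hence the secret key.
\end{remark}

\section{Conclusion}
PTD decrypts an $\ell$-bit plaintext from any $k$ answers of $\ell+\lambda+4$ bits each, without naming the decrypting clients and without repeating the setup. Applied to the aggregation scheme of Hosseini, Chen and Khisti, it also removes smudging from the BFV modulus. We leave open whether the same answer length can be reached with a stateless central node, from LWE with a polynomial modulus, or against malicious parties.

\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' AISTATS, 2017.
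\bibitem{bonawitz} K. Bonawitz et al., ``Practical secure aggregation for privacy-preserving machine learning,'' ACM CCS, 2017.
\bibitem{asharov} G. Asharov, A. Jain, A. L\'opez-Alt, E. Tromer, V. Vaikuntanathan, and D. Wichs, ``Multiparty computation with low communication, computation and interaction via threshold FHE,'' EUROCRYPT, 2012.
\bibitem{hck} E. Hosseini, S. Chen, and A. Khisti, ``Secure aggregation in federated learning using multiparty homomorphic encryption,'' arXiv:2503.00581, 2025.
\bibitem{boneh} D. Boneh, R. Gennaro, S. Goldfeder, A. Jain, S. Kim, P. M. R. Rasmussen, and A. Sahai, ``Threshold cryptosystems from threshold fully homomorphic encryption,'' CRYPTO, 2018.
\bibitem{mouchet} C. Mouchet, E. Bertrand, and J.-P. Hubaux, ``An efficient threshold access-structure for RLWE-based multiparty homomorphic encryption,'' IACR ePrint 2022/780.
\bibitem{colin} F. Colin de Verdi\`ere, A. Passel\`egue, and D. Stehl\'e, ``On threshold fully homomorphic encryption with synchronized decryptors,'' IACR ePrint 2026/031.
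\bibitem{cheon} J. H. Cheon, W. Cho, and J. Kim, ``Improved universal thresholdizer from iterative Shamir secret sharing,'' IACR ePrint 2023/545.
\bibitem{kimlee} W. Kim, C. Lee, J. Lee, A. Passel\`egue, and D. Stehl\'e, ``Asynchronous Lagrange-based threshold FHE with smaller modulus overhead,'' IACR ePrint 2026/973.
\bibitem{kimkim} J. Kim, S. Kim, and H. T. Lee, ``Revisiting Shamir secret sharing for threshold fully homomorphic encryption,'' IACR ePrint 2026/1559.
\bibitem{tulva} V. Cini, A. Guimar\~aes, R. W. F. Lai, M. Osadnik, and I. K. Y. Woo, ``Tulva: Practical asynchronous threshold FHE,'' arXiv:2610.20521, 2026.
\bibitem{agy} A. Afshar, R. Goyal, and S. Yadugiri, ``Silent distributed cryptography for DNFs and threshold policies from lattices,'' IACR ePrint 2026/1547.
\bibitem{chang} Y. Chang and S. Li, ``Arbitrary-threshold fully homomorphic encryption with lower complexity,'' arXiv:2501.11235, 2025.
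\bibitem{sec} M. Arzaki, M. F. Esgin, A. Sakzad, and R. Steinfeld, ``SEC: One-share everywhere-short secret sharing from lossless expanders,'' arXiv:2611.16244, 2026.
\bibitem{ms} D. Micciancio and A. Suhl, ``Simulation-secure threshold PKE from LWE with polynomial modulus,'' IACR ePrint 2023/1728.
\bibitem{okada} H. Okada and T. Takagi, ``Threshold FHE with short decryption shares without a semi-trusted server,'' IACR ePrint 2026/957.
\bibitem{ag} A. Afshar and R. Goyal, ``Fully-succinct multi-key FHE \& rate-1 simulatable threshold decryption from LWE,'' IACR ePrint 2026/1683.
\bibitem{bd} R. Bendlin and I. Damg{\aa}rd, ``Threshold decryption and zero-knowledge proofs for lattice-based cryptosystems,'' TCC, 2010.
\bibitem{dahl} M. Dahl et al., ``Noah's Ark: Efficient threshold-FHE using noise flooding,'' WAHC, 2023.
\bibitem{async} Z. Brakerski, O. Friedman, A. Marmor, D. Mutzari, Y. Spiizer, and N. Trieu, ``Threshold FHE with efficient asynchronous decryption,'' IACR ePrint 2025/712.
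\bibitem{shoup} V. Shoup, ``Practical threshold signatures,'' EUROCRYPT, 2000.
\bibitem{blmr} D. Boneh, K. Lewi, H. Montgomery, and A. Raghunathan, ``Key homomorphic PRFs and their applications,'' CRYPTO, 2013.
\bibitem{spooky} Y. Dodis, S. Halevi, R. D. Rothblum, and D. Wichs, ``Spooky encryption and its applications,'' CRYPTO, 2016.
\bibitem{bdgm} Z. Brakerski, N. D\"ottling, S. Garg, and G. Malavolta, ``Leveraging linear decryption: Rate-1 fully-homomorphic encryption and time-lock puzzles,'' TCC, 2019.
\bibitem{ww} H. Wee and D. Wichs, ``Candidate obfuscation via oblivious LWE sampling,'' EUROCRYPT, 2021.
\bibitem{shamir} A. Shamir, ``How to share a secret,'' Commun. ACM, vol. 22, no. 11, 1979.
\bibitem{fv} J. Fan and F. Vercauteren, ``Somewhat practical fully homomorphic encryption,'' IACR ePrint 2012/144.
\bibitem{regev} O. Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' J. ACM, vol. 56, no. 6, 2009.
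\bibitem{acps} B. Applebaum, D. Cash, C. Peikert, and A. Sahai, ``Fast cryptographic primitives and circular-secure encryption based on hard learning problems,'' CRYPTO, 2009.
\bibitem{prs} C. Peikert, O. Regev, and N. Stephens-Davidowitz, ``Pseudorandomness of Ring-LWE for any ring and modulus,'' STOC, 2017.
\bibitem{hill} J. H{\aa}stad, R. Impagliazzo, L. A. Levin, and M. Luby, ``A pseudorandom generator from any one-way function,'' SIAM J. Comput., vol. 28, no. 4, 1999.
\bibitem{ggm} O. Goldreich, S. Goldwasser, and S. Micali, ``How to construct random functions,'' J. ACM, vol. 33, no. 4, 1986.
\bibitem{gsw} C. Gentry, A. Sahai, and B. Waters, ``Homomorphic encryption from learning with errors: Conceptually-simpler, asymptotically-faster, attribute-based,'' CRYPTO, 2013.
\bibitem{hw} P. Hub\'a\v{c}ek and D. Wichs, ``On the communication complexity of secure function evaluation with long output,'' ITCS, 2015.
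\bibitem{herzberg} A. Herzberg, S. Jarecki, H. Krawczyk, and M. Yung, ``Proactive secret sharing or: How to cope with perpetual leakage,'' CRYPTO, 1995.
\end{thebibliography}

\end{document}
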